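# Bernoulli Random Forests in High Dimensions: The Structure Ratio Sets the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Each tree of a Bernoulli random forest (BRF) chooses its splits on a random fraction $r$ of the data and labels its leaves with the rest. It is natural to expect that $r$ affects the required sample size by a constant factor, and that many attributes call for many structure points. We show that both expectations fail. We study the deep, Gini-split, majority-vote forest on a class-balanced sample with $D$ binary attributes, of which $s$ are relevant, and with $m$ candidate attributes per node. Up to logarithmic factors, the forest reaches the Bayes risk once it has $D/(s^2m^{2/(1+r)})$ training points and $(D/(sm))^2$ trees. Below either threshold, its error tends to $1/2$. For the default $m=\sqrt D$ and fixed $s$, the sample complexity is $D^{r/(1+r)}$. This is $D^{1/3}$ at the default $r=1/2$, and polylogarithmic at $r=1/\log D$. Every individual tree is asymptotically no better than a coin throughout this regime.

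## 1 Introduction

Random forests [Breiman, 2001] are often applied to data with many attributes, most of them irrelevant. Bernoulli random forests (BRF) [Wang *et al.*, 2016] were designed to stay close to Breiman's algorithm while being easier to analyze. They keep the Gini criterion, the majority vote and, at most nodes, the $\sqrt D$ candidate attributes. As in [Denil *et al.*, 2014], each tree divides the data afresh into structure points, which choose the splits, and estimation points, which label the leaves.

This division introduces a parameter, the fraction $r$ of structure points, called *Ratio*. Wang *et al.* [2016] observe that its best value varies across data sets, and they settle on $1/2$. They attribute their largest loss against Breiman's forest, on a data set with 500 attributes, to a shortage of points for growing the trees. This raises a question: *when there are many attributes, how does the number of training points that the forest needs depend on the Ratio?*

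The usual route to consistency cannot answer it, since that route deduces the consistency of a forest from the consistency of its trees [Biau *et al.*, 2008]. With $\sqrt D$ candidates per node and logarithmic depth, almost every root-to-leaf path misses the few relevant attributes. The trees are inconsistent, and the vote is nearly tied. The forest can still be right if its few informed trees outweigh the errors that the others make in common.

We determine the size of these common errors. The mechanism is as follows. The standardized scores of an irrelevant attribute in two trees have correlation about $r$. To beat $m$ competitors, a score must reach about $\sqrt{2\log m}$, and both scores do so with probability about $m^{-2/(1+r)}$. The Ratio therefore enters through an exponent, and fewer structure points are better.

We make three contributions: (1) we give matching upper and lower bounds, up to logarithmic factors, on the numbers of points and of trees that BRF needs in a sparse binary model; (2) we deduce that lowering the Ratio alone reduces the sample complexity from $D^{1/3}$ to a power of $\log D$; and (3) we show that this gain requires balanced classes, since the chance imbalance of an i.i.d. sample raises the requirement to at least about $D$.

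## 2 Bernoulli Random Forests with Many Attributes

Let $Y$ be uniform on $\{-1,1\}$. Given $Y$, the coordinates of $\boldsymbol X\in\{-1,1\}^D$ are independent, with

$$\mathbb E[X^{(j)}\mid Y]=\theta Y\quad (j\le s),\qquad \mathbb E[X^{(j)}\mid Y]=0\quad (j>s). \tag{1}$$

Here $s\ge1$ and $0<\theta\le1$. We call the first $s$ attributes *relevant* and the others *noise*. The Bayes rule is the sign of $\sum_{j\le s}x^{(j)}$, and its risk is denoted by $L^*$.

Except in Subsection 3.3, the training set is balanced. Its labels $Y_1,\dots,Y_n$ are fixed, with $n/2$ in each class, and its attribute vectors are drawn independently from (1).

### 2.1 Data point partitioning

Each tree independently draws a uniform set $S\subset\{1,\dots,n\}$ of size $rn$, which we take to be an integer. The points of $S$ are its **structure points**, and those of $S^c$ are its **estimation points**.

### 2.2 Tree construction

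A node draws one candidate attribute with probability $p_1$, and $m$ candidates otherwise. The draw is uniform among the attributes not yet used on the path to the node. The default is $m=\lfloor\sqrt D\rfloor$. A binary attribute admits only one split, so the second Bernoulli variable of BRF, which governs the splitting point, has no effect.

The node selects the candidate with the largest Gini decrease on its structure points. For an attribute with values $\xi$, this decrease is

$$I=\frac{(\overline{Y\xi}-\bar Y\bar\xi)^2}{2(1-\bar\xi^2)}, \tag{2}$$

where bars denote averages over these points. We set $I=0$ when (2) is undefined, and break ties uniformly at random. The selected split is made if both children receive at least $k$ estimation points. Otherwise the node is a leaf.

### 2.3 Prediction

At a test point $\boldsymbol x$, a tree votes for the majority label of the estimation points in the leaf of $\boldsymbol x$. The forest takes the majority of $M$ trees. Both kinds of ties are broken by fair coins.

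Given the data and $\boldsymbol x$, the votes are i.i.d. signs. We denote their mean by $\hat F$. We allow $M=\infty$, in which case the forest predicts the sign of $\hat F$.

## 3 Sample Complexity

We first collect the lemmas on which the analysis rests. We then prove the main theorem, and finally consider unbalanced samples.

### 3.1 Preliminaries

Let $D\to\infty$ and $\lambda=\log D$. We fix $\theta$, $p_1\in[0,1)$, $r_0<1$ and $\beta\ge1$. The other parameters may vary with $D$, subject to

$$\lambda^{c_0}\le n\le D^\beta,\qquad \lambda^{c_0}\le m\le \frac{D}{s\lambda^{c_0}},\qquad \frac1\lambda\le r\le r_0,\qquad 1\le k\le\lambda, \tag{3}$$

where $c_0$ is a sufficiently large absolute constant.

**Definition 1.** *The forest is consistent if its error probability is $L^*+o(1)$, and uninformative if its error probability tends to $1/2$. The probability is over the training set, the trees and an independent test pair $(\boldsymbol x,y)$.*

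Constants $c>0$ and those in $O(\cdot)$ may depend on the fixed parameters. The notation $\tilde O(\cdot)$ also hides an absolute power of $\lambda$, which does not depend on $c_0$. A quantity is *negligible* if it is $O(D^{-C})$ for every $C$. Put

$$\kappa=\frac mD,\qquad q=\kappa^2\left(1+Dm^{-2/(1+r)}\right).$$

We use Chernoff and Hoeffding bounds, including those for sampling without replacement [Hoeffding, 1963]. We also use the following *local limit estimate*, a consequence of Stirling's formula. For a sum of $N$ i.i.d. signs of mean $\tau$, with $|\tau|\le1/2$, an attainable value at distance $w\le N^{2/3}$ from the mean has probability within constant factors of $N^{-1/2}\exp\{-w^2/(2N(1-\tau^2))\}$.

**Columns and paths.** Condition on $\boldsymbol x$ and recode the data as $\xi_i^{(j)}=X_i^{(j)}x^{(j)}$. This does not change (2), and the test point now always follows the $+1$ branch. Let $\mathbb P_\tau$ be the law of a column of independent signs with means $\tau Y_i$. The columns are independent. Noise columns have law $\mathbb P_0$, and relevant column $j$ has law $\mathbb P_{\theta x^{(j)}}$.

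Set
$$L=\lceil(\beta+3)\log_2D\rceil,\qquad h=\lfloor\log_2(n/\lambda^2)\rfloor.$$
Follow the test point for $L$ levels, ignoring the stopping rule. This gives distinct attributes $J_1,\dots,J_L$, which form a set $J$. They depend on the data only through the structure points.

To generate the candidates, draw a uniform ordering of the attributes at each level and take its first $1$ or $m$ unused entries. The same ordering breaks ties. Collect the first $m+L$ entries of every ordering, and pad this set uniformly at random to size $L(m+L)$. We call the result the *pool* $\mathcal P$. The path reads only columns in $\mathcal P$, which is a uniform set independent of the data and of $S$. Thus

$$\mathbb P(A\subset\mathcal P)\le\delta^{|A|},\qquad\text{where } \delta=\mathbb P(j\in\mathcal P)=\frac{L(m+L)}D=O(\lambda\kappa). \tag{4}$$

We write $Z$ for the randomness in $S$, the Bernoulli variables, the orderings and the padding.

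**A truncated vote.** Let $T_i$ be the first level $\ell$ with $\xi_i^{(J_\ell)}=-1$, or $L+1$ if there is none. Let $\sigma$ be the first $\ell\in\{h+1,\dots,L\}$ at which
$$\#\{i\in S^c:T_i=\ell\}<k\quad\text{or}\quad\#\{i\in S^c:T_i>\ell\}<k,$$
or $L+1$ if there is none. With $\operatorname{sgn}0=0$, define

$$V=\operatorname{sgn}\sum_{i\in S^c:\,T_i\ge\sigma}Y_i,\qquad F=\mathbb E_ZV.$$

Then $V$ is the tree's vote, averaged over its tie-breaking coin, unless the tree stops within $h$ levels or some estimation point has $T_i>L$.

Suppose that $\mathcal P$ contains at most one relevant attribute. Outside a negligible event, $S^c$ contains at least $cn$ points of each class. Given $Z$ and the structure points, both counts above then have mean at least $c\lambda^2$ for every $\ell\le h$. Early stopping therefore has negligible probability. The other event has probability at most $n2^{1-L}$. By (4),

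$$\mathbb E|\hat F-F|=O(D^{-3}+s^2\delta^2)=o(s\kappa). \tag{5}$$

**The noise forest.** Replace the relevant columns by fresh noise columns $\tilde\xi^{(j)}$, and call the resulting quantities $V_0$ and $F_0$. Then $F_0$ is independent of $(\boldsymbol x,y)$.

Given $Z$ and the structure points, the $T_i$ of the estimation points in this forest are i.i.d., with a law that does not depend on the path. The conditional mean of $V_0$ is thus a function $\mu(S)$ of $S$ alone. Exchanging the two classes shows that $\mathbb EF_0=\mathbb E\mu(S)=0$.

Let $g(\xi)$ be the mean of $V$ when one column is fixed at $\xi$ and all the others are noise. By symmetry, $g$ does not depend on which column is fixed. We have $\mathbb E_0g=0$, and (4) gives $|g|\le2\delta$.

The first lemma says that interactions between columns are small. It is the Hoeffding decomposition argument familiar from subsampled forests [Efron and Stein, 1981; Wager and Athey, 2018], applied to attributes instead of points.

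**Lemma 1.** *Let $W_1,\dots,W_D,Z$ be independent. Let $H$ be a bounded function of them which, given $Z$, depends only on $(W_j)_{j\in\mathcal P}$.*

*(a) $\big\|\mathbb E_ZH-\mathbb EH-\sum_j(\mathbb E[H\mid W_j]-\mathbb EH)\big\|_2^2\le\delta^2\,\mathbb EH^2$.*

*(b) If $H=0$ whenever $j\notin\mathcal P$, then $\|\mathbb E_ZH-\mathbb E[H\mid W_j]\|_2^2\le\delta^2\,\mathbb EH^2$.*

*Proof.* For fixed $Z$, write the orthogonal Hoeffding decomposition $H=\sum_AH_A$. The component $H_A$ vanishes unless $A\subset\mathcal P$, and in (b) it vanishes unless $A\cup\{j\}\subset\mathcal P$. The norm in (a) involves the sets with $|A|\ge2$, and the norm in (b) those with $A\not\subset\{j\}$. In both cases, Cauchy–Schwarz and (4) give $\|\mathbb E_ZH_A\|_2^2\le\delta^2\mathbb EH_A^2$. Now sum over $A$. □

The next lemma produces the exponent. It is the exponent of the hypercontractive inequality [Bonami, 1970], and we prove directly the form needed for subsampling. Lemmas 2, 3 and 5 require only that each class size $n_y$ be at least $n/3$.

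**Lemma 2.** *Let $\xi\sim\mathbb P_0$. Let $N_y$ be the number of structure points of class $y$, and $\alpha_y$ the sum of $\xi_i$ over them. If $f\in[0,1]$ is a function of $(N_y,\alpha_y)_{y=\pm1}$ with $\mathbb Ef\le1/m$, then*
$$\|\mathbb E[f\mid\xi]\|_2=\tilde O\big(m^{-1/(1+r)}\big).$$

*Proof.* Let $\Sigma_y$ be the sum of $\xi_i$ over the whole of class $y$. At negligible cost, restrict $f$ to the event
$$\mathcal G=\left\{|N_y/n_y-r|\le\tfrac1{2\lambda}\ \text{ and }\ |\alpha_y|,|\Sigma_y|\le\lambda\sqrt n\ \text{ for } y=\pm1\right\}.$$

Fix admissible counts $N_y$. The law of $\alpha$ given $\xi$ depends only on $\Sigma$, and
$$\mathbb P(\alpha=a\mid\Sigma=w)=\mathbb P(\alpha=a)\prod_y\frac{\mathbb P(\Sigma_y-\alpha_y=w_y-a_y)}{\mathbb P(\Sigma_y=w_y)}.$$
By the local limit estimate, the squared $L^2$ norm of the $y$-th ratio, restricted to $|w_y|\le\lambda\sqrt n$, is at most
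$$O(\lambda)\max_{w}\exp\left\{\frac{w^2}{2n_y}-\frac{(w-a_y)^2}{n_y-N_y}\right\}=O(\lambda)\exp\left\{\frac{a_y^2}{n_y+N_y}\right\}.$$

Put $U=\sum_y\alpha_y^2/(2N_y)$ and $\gamma=r/(1+r)+1/\lambda$, so that $N_y/(n_y+N_y)\le\gamma$. Minkowski's inequality, applied over $a$ and the counts, gives
$$\|\mathbb E[f\,\mathbb I_{\mathcal G}\mid\xi]\|_2\le O(\lambda)\,\mathbb E\big[fe^{\gamma U};\ \text{counts admissible}\big].$$

Given the counts, the variables $\alpha_y/\sqrt{N_y}$ are independent, and their even moments are at most those of a standard normal. Hence $\mathbb E[e^{(1-1/\lambda)U}\mid N_{-1},N_1]\le\lambda$. Let $\gamma'=\gamma/(1-1/\lambda)=r/(1+r)+O(1/\lambda)$. Hölder's inequality bounds the last expectation by
$$\lambda^{\gamma'}m^{-(1-\gamma')}=O\big(\lambda m^{-1/(1+r)}\big).\qquad\square$$

**Lemma 3.** *Let $J,J'$ be the paths of two independent trees grown on the same pure-noise data. Then $\mathbb E\,2^{|J\cap J'|}-1=\tilde O(q)$.*

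*Proof.* The left side equals $\sum_{A\ne\emptyset}\mathbb P(A\subset J\cap J')$. The second pool is independent of $J$, so the sets with $|A|\ge2$ contribute at most $\sum_{i\ge2}\binom Li\delta^i\le(L\delta)^2$.

The set $\{j\}$ contributes $\|\mathbb E_Z\mathbb I\{j\in J\}\|_2^2$. By symmetry, $\mathbb P(j\in J)=L/D$. Lemma 1(b) and orthogonality bound this contribution by
$$\delta^2L/D+\|\mathbb P(j\in J\mid\xi^{(j)})\|_2^2.$$
Write $\mathbb P(j\in J\mid\xi^{(j)}=\xi)=\delta\,\mathbb E[f\mid\xi]$, where

$$f(S,\xi)=\mathbb P\big(j\in J\mid S,\ \xi^{(j)}=\xi,\ j\in\mathcal P\big),\qquad \mathbb E_0f=\frac{L}{D\delta}\le\frac1m. \tag{6}$$

The other columns are exchangeable, and the splitting rule ignores the order of the points. So $f$ has the form required by Lemma 2. Apply that lemma and sum over $j$. □

The last preliminary concerns the effect of one column on a leaf. Let column $j$ equal $\xi$, with all other columns noise. Given $Z$ and the structure points, the mean vote is $\mu(S)$ if $j\notin J$. If $J_\ell=j$, it is a function $\mu_\ell(S,\xi)$ of $\ell$ and of the pairs $(Y_i,\xi_i)_{i\in S^c}$. Since $\mathbb E\mu(S)=0$,

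$$g(\xi)=\sum_{\ell=1}^L\mathbb E\big[\mathbb I\{J_\ell=j\}\,(\mu_\ell(S,\xi)-\mu(S))\,\big|\,\xi\big]. \tag{7}$$

Let $\hat\nu$ be the empirical law of these pairs, and $b$ their mean label. For a law $\nu$ on $\{-1,1\}^2$, let $v_\ell[\nu]$ be the mean vote when $J_\ell=j$ and the pairs are redrawn i.i.d. from $\nu$. Let $\nu_{b,\tau}$ be the law under which $Y$ and $Y\xi$ are independent with means $b$ and $\tau$. Put $v_\ell(\tau)=v_\ell[\nu_{0,\tau}]$.

**Lemma 4.** *Uniformly in $\ell$, $S$, $\xi$ and $\tau$:*

*(a) $v_\ell$ is odd. For $\tau\ge0$, we have $v_\ell(\tau)\ge0$ and $v_1(\tau)\ge\tau/2$.*

*(b) $\mu(S)=\tilde O(|b|+1/n)$ and $\mu_\ell(S,\xi)=v_\ell(\tau)+\tilde O(\|\hat\nu-\nu_{0,\tau}\|_1+1/n)$.*

*(c) For fixed $S$, $\ \mathbb E_\tau\mu_\ell(S,\xi)-\mu(S)=v_\ell(\tau)+\tilde O(|b\tau|+1/n)$.*

*Proof.* (a) Negating the labels shows that $v_\ell$ is odd.

Now negate both the labels and column $j$, which preserves $\nu_{0,\tau}$. This exchanges the two children at level $\ell$. It therefore preserves the event $\{\sigma\le\ell\}$ and, on that event, preserves the leaf and negates $V$. Hence $\mathbb E[V;\sigma\le\ell]=0$.

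On $\{\sigma>\ell\}$, every point of the leaf has $\xi_i=1$. Given the attributes, the labels in the leaf are then i.i.d. with mean $\tau$. For $\tau\ge0$, the sign of a nonempty sum of such labels has mean at least $\tau$. For $\ell=1$ we always have $\sigma>\ell$, and the leaf is empty with negligible probability.

(b), (c) Let $R$ be the set of estimation points that have $+1$ in all of the columns $J_1,\dots,J_h$ other than $j$. The vote is a symmetric function of the records of these points alone. The set $R$ is independent of $\xi$ and is uniform given its size $K$, and $\mathbb EK^2=O(\lambda^4)$.

Sampling $K$ points of $S^c$ with and without replacement differ by at most $K^2/|S^c|$ in total variation. Thus
$$\mu_\ell(S,\xi)=v_\ell[\hat\nu]+\tilde O(1/n),\qquad \mathbb E_\tau\mu_\ell(S,\xi)=v_\ell[\nu_{b,\tau}]+\tilde O(1/n).$$
At $\tau=0$, the left side of the second identity is $\mu(S)$. Since $|v_\ell[\nu]-v_\ell[\nu']|\le\mathbb EK\,\|\nu-\nu'\|_1$ and $v_\ell(0)=0$, part (b) follows.

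For (c), consider
$$v_\ell[\nu_{b,\tau}]-v_\ell[\nu_{b,0}]-v_\ell[\nu_{0,\tau}]+v_\ell[\nu_{0,0}].$$
Given $K$, this is the integral of a function bounded by $1$ against a product of two signed measures. Their $\ell^1$ norms are at most $K|b|$ and $K|\tau|$. The expression is therefore $\tilde O(|b\tau|)$. □

### 3.2 Sample complexity theorem

**Theorem 1.** *Assume (1) and (3), with a balanced training set, and put*
$$n^*=\frac{D}{s^2\,m^{2/(1+r)}},\qquad M^*=\left(\frac{D}{sm}\right)^2.$$

1. *If $n\ge\lambda^{c_0}n^*$ and $M/M^*\to\infty$, then BRF is consistent.*
2. *If $n\le n^*/\lambda^{c_0}$ or $M\le M^*/\lambda^{c_0}$, then BRF is uninformative.*

The proof rests on three estimates, established afterwards in Lemmas 5, 6 and 7:

$$\operatorname{Var}F_0=\tilde O(q/n), \tag{8}$$

$$\mathbb E_{\pm\theta}|g\mp a|=o(\kappa)\quad\text{for a deterministic } a\in[c\kappa,\delta], \tag{9}$$

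$$\operatorname{Var}_0g\ \ge\ \frac{c\,\kappa^2m^{-2/(1+r)}}{\lambda^3n}. \tag{10}$$

*Proof.* We first separate signal from noise. For $j\le s$, let $V_j$ be the vote when only column $j$ is restored in the noise forest. Suppose that the pool contains $K$ relevant attributes. Then
$$\Big|V-V_0-\sum_{j\le s}(V_j-V_0)\Big|\le3K(K-1),$$
because the left side vanishes for $K\le1$ and is always at most $2+2K$. The mean of this bound is at most $3s^2\delta^2=o(s\kappa)$.

Apply Lemma 1(b) to $V_j-V_0$, with $W_j=(\xi^{(j)},\tilde\xi^{(j)})$. It gives
$$\big\|\mathbb E_Z(V_j-V_0)-g(\xi^{(j)})+g(\tilde\xi^{(j)})\big\|_2\le2\delta^{3/2}=o(\kappa).$$
By orthogonality and (8), $\operatorname{Var}_0g\le\operatorname{Var}F_0/D=o(\kappa^2)$. Combining these bounds with (5) and (9), we obtain

$$\mathbb E\Big|\hat F-F_0-a\sum_{j\le s}x^{(j)}\Big|=o(s\kappa). \tag{11}$$

*Part 1.* By (8),
$$\mathbb EF_0^2=\tilde O\big(s^2\kappa^2(1+n^*)/n\big)=o(s^2\kappa^2).$$
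The average of the $M$ votes differs from $\hat F$ by $O_P(M^{-1/2})=o_P(s\kappa)$. By (11), this average equals $a\big(\sum_{j\le s}x^{(j)}+o_P(s)\big)$.

Passing to subsequences, we may assume that $s$ is constant or tends to infinity. In the first case, a nonzero sum has modulus at least $1$, and at a zero sum both predictions are optimal. In the second case, the sum has modulus at least $\theta s/2$ with probability tending to one. In both cases, the forest makes a Bayes-optimal prediction with probability tending to one.

*Part 2.* By (11), $\hat F-F_0=O_P(s\delta)$, and by (8) both scores tend to zero in probability. Passing to subsequences, we distinguish two cases.

Suppose that $\sqrt M\,s\delta\to0$. By Pinsker's inequality, $M$ i.i.d. signs of mean $\hat F$ and $M$ i.i.d. signs of mean $F_0$ differ in total variation by $O(\sqrt M|\hat F-F_0|)$ when both means lie in $[-\frac12,\frac12]$. This tends to zero in probability. The majority of the latter signs is independent of $y$, so the error tends to $1/2$.

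Suppose instead that $\sqrt M\,s\delta\ge c$. Then $M>M^*/\lambda^{c_0}$, so $n\le n^*/\lambda^{c_0}$. Put $\omega^2=D\operatorname{Var}_0g$. By (10),
$$\omega^2\ge \frac{c\,s^2\kappa^2n^*}{\lambda^3n},\qquad\text{and hence}\qquad \frac{\omega}{s\delta}\to\infty.$$
By Lemma 1(a), $F_0$ is within $\delta$ in $L^2$ of a sum of $D$ independent copies of $g(\xi)$ with $\xi\sim\mathbb P_0$. The terms are centered and bounded by $2\delta=o(\omega)$. Lindeberg's theorem shows that $F_0/\omega$ is asymptotically standard normal.

Consequently $\sqrt M|\hat F|\to\infty$ in probability, and the forest predicts $\operatorname{sgn}F_0$ with probability tending to one. This sign is independent of $y$. □

It remains to prove (8)–(10). The difficulty in (8) is that the estimation points of one tree are structure points of other trees, so we cannot condition on all the structures at once.

**Lemma 5.** *Estimate (8) holds.*

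*Proof.* We now decompose over the $n$ independent rows of the noise data. Let $\mathbb E_i$ integrate row $i$, and put $\nabla_i=\mathrm{Id}-\mathbb E_i$ and $\nabla_B=\prod_{i\in B}\nabla_i$. In this proof we write $V$ and $F$ for $V_0$ and $F_0$, and $V_A$ and $F_A$ for their Hoeffding components over rows.

*Step 1: $F$ has low degree.* Let $d=\lceil\lambda^4\rceil$ and $d'=\lceil\lambda^3\rceil$, and fix $Z$. For $i\in S^c$, let $\Delta_iV$ be $V$ minus its value when row $i$ is replaced by $(-1,\dots,-1)$.

For $B\subset S^c$ with $|B|=d'$, we have $\nabla_BV=\nabla_B\Delta_BV$. The iterated difference $\Delta_BV$ is bounded by $2^{d'}$, and it vanishes unless $T_i>h$ for all $i\in B$. Hence
$$\sum_{A:\,|A\setminus S|\ge d'}\|V_A\|_2^2\le\sum_{B}\|\nabla_BV\|_2^2\le\binom n{d'}\big(4\cdot2^{-h}\big)^{d'}\le\left(\frac{8e\lambda^2}{d'}\right)^{d'},$$
which is negligible.

For a fixed $A$ with $|A|>d$, the event $\{|A\setminus S|<d'\}$ has probability at most $e^{-cd}$. Split $F_A=\mathbb E_ZV_A$ according to this event and apply Cauchy–Schwarz to each part:
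$$\sum_{|A|>d}\|F_A\|_2^2\le2e^{-cd}+2\,\mathbb E_Z\sum_{A:\,|A\setminus S|\ge d'}\|V_A\|_2^2.$$
Thus, for a negligible $\varepsilon$,

$$\sum_i\|\nabla_iF\|_2^2=\sum_A|A|\,\|F_A\|_2^2\le d\operatorname{Var}F+\varepsilon. \tag{12}$$

*Step 2: each estimation point contributes little.* Given $Z$ and the structure rows, reveal the estimation rows in order. Write $V-\mu(S)=\sum_{i\in S^c}U_i$ as the resulting sum of martingale differences.

The vote depends on row $i\in S^c$ only through $T_i$, and it is constant on $\{T_i\le h\}$. Therefore
$$U_i=\sum_{\ell=h}^Le_{i\ell}\,\big(\mathbb I\{T_i>\ell\}-2^{-\ell}\big),$$
where $|e_{i\ell}|\le2$ and $e_{i\ell}$ does not depend on row $i$. Put $G_i=\mathbb E_Z[\mathbb I\{i\notin S\}U_i]$. Then $F-\mathbb EF=\sum_iG_i$ and $\mathbb E_iG_i=0$.

Express $\mathbb EG_i^2$ using two independent trees, for both of which $i$ is an estimation point. Neither path depends on row $i$. Integrating this row first gives
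$$0\le\operatorname{Cov}_i\big(\mathbb I\{T_i>\ell\},\mathbb I\{T_i'>\ell'\}\big)\le2^{-\ell-\ell'}\big(2^{|J\cap J'|}-1\big).$$
By Lemma 3, $\mathbb EG_i^2\le16\cdot4^{-h}\,\tilde O(q)=\tilde O(q/n^2)$.

*Step 3: combination.* Since $\mathbb E_iG_i=0$, Cauchy–Schwarz and (12) give
$$\operatorname{Var}F=\sum_i\mathbb E[(\nabla_iF)\,G_i]\le(d\operatorname{Var}F+\varepsilon)^{1/2}\,\tilde O(q/n)^{1/2}.$$
If $\operatorname{Var}F\le\varepsilon$, then (8) is immediate. Otherwise, divide by $(\operatorname{Var}F)^{1/2}$. □

**Lemma 6.** *Estimate (9) holds.*

*Proof.* Let $\pi_\ell(\xi)=\mathbb P(J_\ell=j\mid\xi^{(j)}=\xi)$, with all other columns noise, and put $\psi(\xi)=\sum_\ell\pi_\ell(\xi)v_\ell(\theta)$.

Under $\mathbb P_{\pm\theta}$, both $|b|$ and $\|\hat\nu-\nu_{0,\pm\theta}\|_1$ are $O(\lambda/\sqrt n)$ outside a negligible event. By (7) and Lemma 4(a,b),
$$\mathbb E_{\pm\theta}|g\mp\psi|=\tilde O(\delta/\sqrt n)=o(\kappa).$$
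Also $\psi(-\xi)=\psi(\xi)$, by (2). Set $a=\mathbb E_\theta\psi\le\delta$. It suffices to show that $a\ge c\kappa$ and $\mathbb E_\theta|\psi-a|=o(\kappa)$.

Let $\ell^*=\lceil\frac34\log_2n\rceil$. Consider all cells defined by at most $\ell^*$ noise attributes. There are $e^{O(\lambda^2)}$ of them, and each has an expected number of structure points at least $rn^{1/4}/2\ge\lambda^3$. The labels in $S$ are nearly balanced outside a negligible event. Chernoff's bound and a union bound then give the following, again outside a negligible event:

- In each such cell, the frequencies of (label, value) for every unused attribute are within any prescribed constant of their population values.
- Each such cell of depth $\ell^*$ contains at most $2n^{1/4}$ structure points.

The population value of (2) is $\theta^2/2$ for column $j$ and zero for noise. So if $j$ first becomes a candidate within $\ell^*$ levels, it is selected at once. In particular, $\mathbb E_\theta\pi_1\ge(1-p_1-o(1))\kappa$, and Lemma 4(a) gives $a\ge c\kappa$.

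For concentration, couple two columns $\xi,\xi'\sim\mathbb P_\theta$ as follows. Draw their numbers of $+1$ entries in each class independently. Then place these entries first in a common uniform ordering of the class. The function $\psi$ depends only on those numbers, so $\psi(\xi)$ and $\psi(\xi')$ are independent. Moreover, $\mathbb P(\xi_i\ne\xi_i')=O(n^{-1/2})$ for every $i$.

Grow both paths with the same $Z$ and the same noise columns. If $j\notin\mathcal P$, neither path selects $j$. If $j$ becomes a candidate within $\ell^*$ levels, both select it at the same level, apart from the negligible event above.

In the remaining case, both paths reach the same cell of depth $\ell^*$. This case and this cell are determined by $Z$ and the noise columns. The paths can diverge only if $\xi$ and $\xi'$ differ at a structure point of the cell. Therefore
$$\mathbb E_\theta|\psi-a|\le\mathbb E|\psi(\xi)-\psi(\xi')|=O\big(\delta\, n^{1/4}n^{-1/2}\big)=o(\kappa).\qquad\square$$

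For (10), we must rule out cancellation among the levels in (7). We do so by making a noise column slightly relevant. Every level then has a nonnegative main term, and the argument of Chapman and Robbins [1951] converts the change in mean into a variance bound.

**Lemma 7.** *Estimate (10) holds.*

*Proof.* Put $N=rn$ and
$$t=\sqrt{2\log m},\qquad u=\frac{rt}{1+r},\qquad\tau=\frac{u}{\sqrt N},\qquad\rho=e^{-(t-u)^2/2}.$$
By (3), $(\lambda n)^{-1/2}\le\tau\le(2\lambda/n)^{1/2}$. Let column $j$ have law $\mathbb P_\tau$, with all other columns noise.

*Selection at the root.* For each column, let $W=N^{-1/2}\sum_{i\in S}Y_i\xi_i$. Outside a negligible event, every column has $|W|\le\lambda$, and the root averages $\bar Y$ and $\bar\xi$ are $O(\lambda/\sqrt N)$. Then (2) gives $\sqrt{2NI}=|W|+\tilde O(N^{-1/2})$.

A noise column has $\mathbb P(|W|>t)\le2/m$. So all $m-1$ competitors satisfy $|W|\le t$ with probability at least $c$. Independently, the statistic of column $j$ has mean $u$. By the local limit estimate, it lies in $[t+1/\lambda,\,t+2/\lambda]$ with probability at least $c\rho/\lambda$. Hence

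$$\mathbb P_\tau(J_1=j)\ge c\kappa\rho/\lambda. \tag{13}$$

*Selection at any level.* The function $f$ in (6) reads only the structure entries of $\xi$. Their likelihood ratio is $\Lambda=\prod_{i\in S}(1+\tau Y_i\xi_i)$. For a fair sign $\epsilon$ and $p\ge2$, the two-point inequality [Bonami, 1970] states that $\|1+\tau\epsilon\|_p\le(1+(p-1)\tau^2)^{1/2}$. Thus $\|\Lambda\|_p\le e^{(p-1)u^2/2}$. Hölder's inequality with $p=t/u\ge2$ gives

$$\mathbb P_\tau(j\in J)=\delta\,\mathbb E_0[f\Lambda]\le\delta\exp\left\{-\Big(1-\frac1p\Big)\frac{t^2}2+\frac{(p-1)u^2}2\right\}=\delta\rho. \tag{14}$$

*The change in mean.* Given $Z$, the estimation entries of column $j$ are independent of the path. Outside a negligible event, $|b|\le\lambda/\sqrt n$, so that $|b\tau|=\tilde O(1/n)$. By (7), Lemma 4(a,c), (13) and (14),
$$\mathbb E_\tau g\ge\frac\tau2\cdot\frac{c\kappa\rho}{\lambda}-\tilde O\left(\frac{\delta\rho}n\right)\ge\frac{c'\kappa\rho}{\lambda^{3/2}\sqrt n}.$$

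The likelihood ratio of the entire column has second moment $(1+\tau^2)^n\le e^{n\tau^2}$ under $\mathbb P_0$. Since $\mathbb E_0g=0$, Cauchy–Schwarz gives $\operatorname{Var}_0g\ge(\mathbb E_\tau g)^2e^{-n\tau^2}$. Finally,
$$\rho^2e^{-n\tau^2}=\exp\left\{-\frac{t^2}{(1+r)^2}-\frac{rt^2}{(1+r)^2}\right\}=m^{-2/(1+r)}.\qquad\square$$

Substituting the default number of candidates into Theorem 1 answers our question.

**Corollary 1.** *In Theorem 1, let $m=\lfloor\sqrt D\rfloor$, let $s$ be fixed, and let $M/D\to\infty$. Up to powers of $\log D$, the sample complexity of BRF is $D^{r/(1+r)}$. In particular, with $n\sim(\log D)^{c_0+1}$ points, BRF is consistent when $1/\log D\le r\le2/\log D$, and uninformative when $r=1/2$.*

### 3.3 Unbalanced samples

**Theorem 2.** *Assume (1) and (3), but let the $n$ training pairs be i.i.d. If $n\le M^*/\lambda^{c_0}$, then BRF is uninformative, whatever the values of $r$ and $M$.*

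*Proof.* Condition on the labels, and let $\bar Y$ be their mean. With probability tending to one, both classes have size at least $n/3$. Then (5) and Lemma 5 remain valid.

In the noise forest, the leaf is a uniform subset of the training set given its size. This size has second moment $O(\lambda^4)$ and is zero with negligible probability. Comparing with sampling with replacement, as in Lemma 4, gives
$$\operatorname{sgn}(\bar Y)\,\mathbb E[F_0\mid Y_1,\dots,Y_n]\ge|\bar Y|/2-\tilde O(1/n).$$
Since $q\le2\kappa$, Lemma 5 shows that $F_0$ is within $o_P(n^{-1/2})$ of this conditional mean. By (4) and (5), $\hat F-F_0=O_P(s\delta)$, and the hypothesis gives $s\delta=o(n^{-1/2})$.

Now $\sqrt n\,\bar Y$ is asymptotically standard normal, so $|F_0|/(s\delta)\to\infty$ in probability. The comparison with sampling with replacement also bounds the conditional mean by $\tilde O(|\bar Y|+1/n)$, so $F_0\to0$ in probability. The two cases in Part 2 of Theorem 1 now apply. In each, the prediction can be coupled, with probability tending to one, to a sign independent of $y$. □

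For $m=\lfloor\sqrt D\rfloor$ and fixed $s$, an i.i.d. sample must therefore have size at least $D$, up to logarithms. Discarding the $O_P(\sqrt n)$ surplus points of the larger class returns us to the setting of Corollary 1.

## 4 Discussion

We compare Theorem 1 with earlier work on high-dimensional consistency, on the correlation between trees, and on data point partitioning.

Consistency results for greedy forests in high dimensions include [Syrgkanis and Zampetakis, 2020], [Chi *et al.*, 2022] and [Klusowski and Tian, 2024]. They cover richer models than (1). However, they examine all attributes or a fixed fraction of them, or they need the depth times $m/D$ to diverge. None of these conditions holds for $m=\sqrt D$ and logarithmic depth. They also establish consistency of the estimated regression function, whereas under (3) the mean vote tends to zero and only its sign is informative. On the negative side, Nakayama [2027] shows that forests can be uninformative as $D\to\infty$ with $n$ and $M$ fixed. To our knowledge, Theorem 1 is the first result to locate the transition for a deep greedy forest with $\sqrt D$ candidates.

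The idea that low correlation can compensate for weak trees is due to Breiman [2001]. The closest quantitative work is [Mei *et al.*, 2024]. For binary attributes, it identifies $\mathbb E\,2^{|J\cap J'|}/n$ as the quantity that governs the variance, for splitting rules that do not depend on the training data. The exponent $2/(1+r)$ arises from exactly that dependence. Lemma 3 bounds the overlap for the empirical Gini rule. Lemma 5 shows that, with the labels fixed, only the excess of this quantity over $1/n$ matters.

Hou and Fernández-Loría [2025] study the cost of partitioning in causal forests, and report that it can require up to 27% more data. They also point out the dependence between the estimation points of one tree and the structure of another, which Lemma 5 controls. In our model, the effect of the Ratio is a power of $D$. For $m=D^\gamma$ with $0<\gamma<1$ and fixed $s$, the exponent of the sample complexity is
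$$\max\left\{0,\ 1-\frac{2\gamma}{1+r}\right\}.$$
At $r=1/2$, it vanishes only for $\gamma\ge3/4$. The default $\gamma=1/2$ is the smallest value at which lowering the Ratio can drive it to zero.

The results are asymptotic, we have not optimized the logarithmic factors, and we report no experiments. The model has binary, conditionally independent attributes with marginal effects of fixed size, and at the default $m$ with fixed $s$ the forest needs about $D$ trees. Our results thus do not contradict the finding of Wang *et al.* [2016] that a large Ratio is best on MADELON, which has continuous attributes and strong interactions. The proofs use the separation of structure and estimation points, so the threshold for Breiman's original forest remains open.

## 5 Conclusion

We determined, up to logarithmic factors, how many points and how many trees a Bernoulli random forest needs in a sparse binary model. With $\sqrt D$ candidates and a fixed number of relevant attributes, the required sample size is $D^{r/(1+r)}$. A relevant attribute can be recognized from few structure points whenever it is a candidate. Further structure points make the trees agree on the same spurious attributes, and this agreement sets the sample complexity. On a balanced sample, a Ratio of order $1/\log D$ reduces it enough for polylogarithmically many points to suffice.
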